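# THE SIZE OF LINEAR PROGRAMS FOR k-FOLD COVERING ON TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centers are to be placed on a tree at minimum cost, subject to capacities, so that each of a given family of neighborhood subtrees contains a prescribed number of them. Suppose that these demands are at most $k$. For $k=1$, balancedness reduces an instance of size $n$ to a linear program with $O(n)$ inequalities. For every fixed $k\ge2$ we construct instances whose integer hull requires $n^{k-o(1)}$ inequalities, even if auxiliary variables are allowed. Under the strong exponential time hypothesis, the same construction excludes running time $O(n^{k-\varepsilon})$, even with only two distinct costs. The exponent is exact in both bounds: $O(n^k\log^2n)$ inequalities and $O(n^k\log^2 n)$ time always suffice.

## 1. Introduction

Tamir [13] proved that the incidence matrix of two families of neighborhood subtrees of a tree is balanced, and used this to solve two cases of a covering problem. We determine here how much is lost on leaving these two cases.

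Let $T$ be a tree with positive edge lengths, regarded as a continuum of points with distance $d$. We are given finite sets $\Sigma=\{y_j\}$ of supply points and $\Delta=\{x_i\}$ of demand points on $T$. Each $x_i$ has a radius $r_i$ and a neighborhood subtree $T_i=\{x\mid d(x,x_i)\le r_i\}$. Let $A$ be the $(0,1)$-matrix with a one in position $(i,j)$ when $y_j\in T_i$. The model of [13] is

$$\text{minimize } vz\quad\text{subject to}\quad Az\ge a,\quad 0\le z\le b,\quad z\text{ integer},\tag{1}$$

with costs $v\ge0$, integer demands $a$ and integer capacities $b$. The *size* $n$ of an instance is the number of nodes of $T$ plus $|\Sigma|+|\Delta|$. We write $e$ for a vector of ones and $\Pi$ for the convex hull of the feasible vectors. The *extension complexity* $\operatorname{xc}(\Pi)$ is the least number of inequalities describing a polyhedron of which $\Pi$ is a linear image. Equations are not counted.

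It is shown in [13] that the linear relaxation solves (1) if $a=e$, and also if all costs are equal. A dynamic program is given for the first case, and the complexity of the general problem is left open.

Call an instance *$k$-uniform* if $a=ke$, $b=e$, all radii are equal, and $T$ is a caterpillar, that is, a path with pendant edges. The relaxation already fails for 2-uniform instances, as a padded form of Example 3 of [13] shows.

*Example 1.* Let $T$ be a star with three edges of length 2. The supply points are the hub, the three midpoints and the three tips, at costs 2, 1 and 0 respectively. The hub and the midpoints are demand points of radius 1. With $a=2e$ and $b=e$ the optimum is 3. The fractional solution equal to 1 at the tips and $\frac12$ elsewhere costs $\frac52$.

One might hope to repair the relaxation with a moderate number of new variables and inequalities. We prove the following for every fixed $k\ge2$.

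* Some $k$-uniform instances have $\operatorname{xc}(\Pi)\ge n^{k-o(1)}$ (Theorem 1). This needs no complexity assumption.
* Under the strong exponential time hypothesis (SETH), $k$-uniform instances with two distinct costs cannot be solved in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$ (Theorem 2).
* Every instance with $a\le ke$ can be solved in time $O(n^k\log^2n)$ and has $\operatorname{xc}(\Pi)=O(n^k\log^2n)$ (Theorem 3 and Corollary 2).

Thus each unit of demand costs one factor of $n$. Under SETH, a second cost value is enough to bring on the full exponent. As a by-product, (1) is strongly NP-hard when $k$ is part of the input.

For $k=1$, the cubic algorithm of [13] was improved to a quadratic one by Kolen [7] and extended to totally balanced matrices in [4]. Shah and Farach-Colton [12] obtained nearly linear time on trees. For larger $k$, running times $n^{O(k)}$ can be extracted from general methods for $\beta$-acyclic constraints [1] or bounded mim-width [6]. We know of no earlier determination of the exponent for any $k\ge2$.

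Lower bounds on extension complexity go back to Yannakakis [14] and Fiorini et al. [2], and their dependence on a parameter is studied for independent sets in [3]. Closest to our argument is the work of Kwan, Sauermann and Zhao [8]. They used a theorem of Sgall [11] to obtain nonnegative matrices of small rank and almost full nonnegative rank. We borrow these matrices. Our task is to find them on a face of $\Pi$, in an instance whose size is only about the $k$th root of their order.

Arithmetic operations have unit cost and logarithms are binary. Implied constants may depend on $k$, except in § 2.

## 2. Intervals and caterpillars

All intervals in this section are closed and have positive length.

**LEMMA 1.** *Let $\mathcal A,\mathcal E,\mathcal I$ be finite families of subintervals of $[0,D]$, $D\ge1$, with repetitions allowed. There is a $k$-uniform instance of size $O(|\mathcal A|+|\mathcal E|+k|\mathcal I|)$ whose supply points are the members of $\mathcal A$ and $k|\mathcal I|$ extra points. A selection of supply points is feasible if and only if*

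*(i) all extra points are selected,*

*(ii) each member of $\mathcal E$ lies in at least $k$ selected members of $\mathcal A$, and*

*(iii) each member of $\mathcal I$ lies in at least one selected member of $\mathcal A$.*

*Proof.* Start with the path $[0,D]$, and let all radii be $2D$. For $[p,p']\in\mathcal A$, attach at $(p+p')/2$ an edge of length $D-(p'-p)/2$ ending in a supply point $y$. For $[g,g']$ in $\mathcal E$ or $\mathcal I$, attach at $(g+g')/2$ an edge of length $D+(g'-g)/2$ ending in a demand point $x$. Then

$$d(x,y)=2D+\tfrac12\big((g'-g)-(p'-p)+|p+p'-g-g'|\big)=2D+\max\{p-g,\ g'-p'\}.$$

Hence $y$ serves $x$ exactly when $[g,g']\subseteq[p,p']$.

For each member of $\mathcal I$, prolong its edge by $3D$ beyond $x$. On the new part put extra supply points at distances $1/k,\dots,(k-1)/k$ and $3D$ from $x$, and a demand point $x'$ at distance $2D$ from $x$. Only these $k$ points serve $x'$, so they must all be selected. Exactly $k-1$ of them serve $x$. They serve no other demand point, since they and all demand points are farther than $D$ from the path $[0,D]$. ∎

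Now let $N\ge2$ be a power of two, and call the elements of $J=\{0,\dots,N-1\}$ *slots*. Let $W_1,\dots,W_m$ be nonempty subsets of $J$. A *schedule* consists of slots $j_1,\dots,j_k$, not necessarily distinct, and nonempty sets

$$R_t\subseteq\{i\mid j_i\in W_t\},\qquad t=1,\dots,m.$$

Its *record* is the array of numbers $\mu_{tj}=|\{i\in R_t\mid j_i=j\}|$. A schedule exists if and only if some set of at most $k$ slots meets every $W_t$.

**LEMMA 2.** *There are a feasible $k$-uniform instance of size $O(kN(m+\log N))$ with costs in $\{N,2N+1\}$, a number $V$ and a linear map $\mu$ with the following properties. The inequality $vz\ge V$ is valid for $\Pi$, and $\mu$ maps the integer points of the face*

$$\Phi=\{z\in\Pi\mid vz=V\}$$

*onto the set of records of schedules. The instance and $V$ can be computed in time nearly linear in this size bound.*

*Proof.* The members of $\mathcal A$ will be called *arcs* and directed from left to right. An arc is *short*, of length $N$, or *long*, of length $2N+1$. Put

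$$o_1=2N(N-1),\qquad o_{t+1}=o_t+3N+1,\qquad D=o_{m+1}+N-1+o_1.$$

The arcs come in three groups.

The *entrance* is built in rounds $g=N/2,N/4,\dots,1$, starting with the single terminal point 0. In round $g$, attach to each current terminal a chain of $2g$ short arcs and a chain of $g$ long arcs. Their ends are the new terminals. The two chains have lengths $2gN$ and $2gN+g$, so the final terminals are the points $o_1+j$, $j\in J$. Each round uses $3N/2$ arcs. Every tail of an entrance arc has the form $2Nl+j$ or $2Nl+N+j$ with $0\le j\le l\le N-2$, and is therefore less than $o_1$.

The second group consists of *stages* $t=1,\dots,m$. In stage $t$, join $o_t+j$ to $o_{t+1}+j$ by a short arc followed by a long arc, for every $j\in J$. If $j\in W_t$, also join them by a long arc followed by a short arc. Call the long arc of this second route the *special arc* $(t,j)$. The points

$$o_t+j,\qquad o_t+N+j,\qquad o_t+2N+1+j\qquad(j\in J)$$

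are distinct and less than $o_{t+1}$. Thus routes of different slots have no endpoint in common.

The *exit* is the image of the entrance under $x\mapsto D-x$. It leads from each point $o_{m+1}+j$ to $D$, and all its tails are at least $o_{m+1}$.

It follows that a directed path from 0 to $D$ keeps one slot through all the stages. Conversely, any slot, with any choice of its available routes, extends to such a path.

Let $\mathcal A$ contain $k$ copies of each arc. Let $\mathcal E$ consist of the intervals between consecutive endpoints of arcs, and let $\mathcal I$ consist of

$$I_t=[o_t+N-1,\ o_t+2N+1],\qquad t=1,\dots,m.$$

An arc whose tail is less than $o_t$ ends at or before $o_t+N-1$. Hence the arcs containing $I_t$ are precisely the special arcs of stage $t$.

Apply Lemma 1. The size is as stated, and selecting everything is feasible. Let each arc cost its length, and each extra point cost $N$. For a feasible $z$, let $z(I)$ be the number of selected arcs containing $I$. Then

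$$vz=kmN+\sum_{I\in\mathcal E}|I|\,z(I)\ \ge\ kmN+kD=:V.$$

Equality holds exactly when $z(I)=k$ for all $I\in\mathcal E$. This says that the selected arcs form a flow of value $k$ from 0 to $D$, so that they split into $k$ directed paths. Condition (iii) says that in each stage at least one of these paths uses a special arc.

Let $\mu_{tj}(z)$ count the selected copies of the special arc $(t,j)$, with $\mu_{tj}=0$ if $j\notin W_t$. For an integer point $z$ of $\Phi$, let $j_i$ be the slot of the $i$th path and $R_t$ the set of paths using a special arc in stage $t$. This is a schedule with record $\mu(z)$. Conversely, any schedule gives $k$ such paths, and there are enough copies to make them arc-disjoint. ∎

## 3. Lower bounds for the location model

We use the following form of Yannakakis' bound [14]. *Let $\Phi$ be a nonempty polytope, let $z^\xi$ be points of $\Phi$, and let $\ell_\eta$ be affine functions nonnegative on $\Phi$. Then the set $\{(\xi,\eta)\mid\ell_\eta(z^\xi)>0\}$ is a union of at most $\operatorname{xc}(\Phi)+1$ product sets.* Indeed, by Farkas' lemma each $\ell_\eta$ lifts to a nonnegative combination of the constant 1 and the slacks of an extension.

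The next lemma is a version of Sgall's theorem [11]. We include a proof.

**LEMMA 3.** *Let $0\le s<q$ and $X,Y\subseteq\{0,1\}^\nu$. Suppose that for each $\xi\in X$ the products $\xi\cdot\eta$, $\eta\in Y$, take at most $s$ values modulo $q$. Then $|X||Y|\le2^\nu(2\nu+1)^s$.*

*Proof.* Let $M(\nu,s)$ be the largest possible product. Clearly $M(\nu,0)=0$ and $M(0,s)\le1$. For $\nu,s\ge1$, split $X$ and $Y$ by their last coordinate into $X_0,X_1,Y_0,Y_1\subseteq\{0,1\}^{\nu-1}$. Put $X^+=X_0\cup X_1$ and $X^-=X_0\cap X_1$. Let $y^+$ and $y^-$ be the larger and the smaller of $|Y_0|,|Y_1|$.

Both $(X^+,Y_0)$ and $(X^+,Y_1)$ satisfy the hypothesis, so $|X^+|y^+\le M(\nu-1,s)$.

For $\xi\in X^-$, let $Q_0,Q_1$ be the sets of residues of its products with $Y_0,Y_1$. Both $Q_0\cup Q_1$ and $Q_0\cup(Q_1+1)$ have at most $s$ elements. If $|Q_0|=|Q_1|=s$, then $Q_1=Q_1+1$, which is impossible for $0<s<q$. So one of the two sets has at most $s-1$ elements. Dividing $X^-$ accordingly gives $|X^-|y^-\le2M(\nu-1,s-1)$.

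Since $(|X^+|-|X^-|)(y^+-y^-)\ge0$,

$$|X||Y|=(|X^+|+|X^-|)(y^++y^-)\le2|X^+|y^++2|X^-|y^-\le2M(\nu-1,s)+4M(\nu-1,s-1).$$

By induction this is at most $2^\nu(2\nu-1)^{s-1}(2\nu+1)$. ∎

We come to the main result.

**THEOREM 1.** *Fix $k\ge2$. For all sufficiently large $n$ there is a $k$-uniform instance of size at most $n$ with*

$$\operatorname{xc}(\Pi)\ \ge\ n^k\,2^{-O(\sqrt{\log n}\,\log\log n)}.$$

*Proof.* Let $\rho$ be a large integer, and put $\nu=k\rho$, $q=\lceil\sqrt\nu\,\rceil$ and $\kappa=2q+2\le\nu$. Divide $\nu$ coordinates into $k$ blocks of size $\rho$. A *piece* is a 0–1 assignment to one block. A *pattern* is a 0–1 assignment to some set of exactly $\kappa$ coordinates.

Let $N$ be the least power of two with $N\ge k2^\rho$. Label each slot by a piece, using every piece at least once. Apply Lemma 2 with the following stages:

* one stage for each block, with $W$ the set of slots whose pieces lie on that block;
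* one stage for each pattern $\sigma$, with $W_\sigma=J$.

There are at most $k+(2\nu)^\kappa$ stages, so the instance has size at most $2^{\rho+O(\sqrt\rho\log\rho)}$. In any schedule, the stages of the first kind force the $k$ pieces to lie on different blocks. Together these pieces spell a vector $\xi\in\{0,1\}^\nu$.

Following [8], consider for $\eta\in\{0,1\}^\nu$ the polynomial

$$p_\eta(\xi)=\prod_{l=0}^{q}(\xi\cdot\eta-lq)^2 .$$

It is nonnegative, and on $\{0,1\}^\nu$ it vanishes exactly when $q$ divides $\xi\cdot\eta$. Its degree is at most $\kappa$. Hence on $\{0,1\}^\nu$ it is a linear combination of the indicators $[\xi\text{ extends }\sigma]$ of the patterns. The sum of all these indicators is constant, so we may write

$$p_\eta(\xi)=c_0+\sum_\sigma c_\sigma\,[\xi\text{ extends }\sigma],$$

where $c_\sigma\ge0$ for every pattern and $c_0$ is real. Write $j\sim\sigma$ if the piece of slot $j$ agrees with $\sigma$ on their common coordinates, and define

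$$\ell_\eta(z)=c_0+\sum_\sigma c_\sigma\sum_{j\sim\sigma}\mu_{\sigma j}(z).$$

Let $z$ be an integer point of $\Phi$, and let $\xi$ be spelled by a schedule with record $\mu(z)$. If $\xi$ extends $\sigma$, all $k$ slots agree with $\sigma$, and the inner sum equals $|R_\sigma|\ge1$. Therefore $\ell_\eta(z)\ge p_\eta(\xi)\ge0$. Since $\Phi$ is the convex hull of its integer points, $\ell_\eta$ is nonnegative on $\Phi$.

Conversely, given $\xi$, choose slots that spell it and take every $R_t$ to be a singleton. Whenever $\xi$ does not extend $\sigma$, let $R_\sigma$ pick a slot that disagrees with $\sigma$. Lemma 2 gives a point $z^\xi\in\Phi$ with this record, and

$$\ell_\eta(z^\xi)=p_\eta(\xi)\qquad\text{for all }\eta.$$

At least a quarter of all pairs $(\xi,\eta)$ have $p_\eta(\xi)>0$. To see this, fix the first $\nu-1$ coordinates of both vectors. The four completions give two consecutive values of $\xi\cdot\eta$, and $q$ divides at most one of them. On the other hand, by Lemma 3 a product set of such pairs has at most $2^\nu(2\nu+1)^{q-1}$ elements. A face is obtained by adding an equation, and so

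$$\operatorname{xc}(\Pi)+1\ \ge\ \operatorname{xc}(\Phi)+1\ \ge\ \frac{4^{\nu-1}}{2^\nu(2\nu+1)^{q-1}}=2^{k\rho-O(\sqrt\rho\log\rho)}.$$

Given $n$, we can choose $\rho=\log n-O(\sqrt{\log n}\log\log n)$ so that the size is at most $n$. The theorem follows. ∎

We turn from linear programs to arbitrary algorithms. SETH [5] asserts that for every $\delta>0$ there is a clause width for which satisfiability of formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. The division of the variables into blocks below is the device used for dominating sets in [10].

**THEOREM 2.** *Fix $k\ge2$ and $\varepsilon>0$. If SETH holds, no algorithm solves all $k$-uniform instances with two distinct costs in time $O(n^{k-\varepsilon})$.*

*Proof.* We may assume $\varepsilon<1$. Take a formula in conjunctive normal form with no empty clause, padded to $\nu=k\rho$ variables. Define the pieces, the slots and the $k$ block stages as in Theorem 1. Add one stage for each clause, with $W$ the set of slots whose pieces make some literal of that clause true.

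A schedule exists exactly when the formula is satisfiable. By Lemma 2, this happens exactly when the optimum of (1) equals $V$. The instance has size $2^{\nu/k}$ times a polynomial in the length of the formula. The supposed algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/k)\nu}$ times a polynomial, for every clause width. ∎

**COROLLARY 1.** *If $k$ is part of the input, (1) is strongly NP-hard on $k$-uniform instances with two distinct costs.*

*Proof.* Lemma 2 is a polynomial reduction from the hitting set problem, and all its numbers are polynomially bounded. ∎

## 4. Attaining the bounds

Call an algorithm *pure* if it handles the costs only by taking sums and minima, starting from the $v_j$ and the constants $0,\infty$, in a sequence that does not depend on $v$.

**THEOREM 3.** *For fixed $k\ge1$, a pure algorithm solves every instance with $a\le ke$ in time $O(n^k\log^2n)$.*

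*Proof.* We first give a recursion with $O(n^{k+1})$ states, and then evaluate it without visiting most of them.

*Preparation.* We may assume $k=\max a_i$. Replace $y_j$ by $\min\{b_j,k\}$ *sites* of cost $v_j$, each usable once. This does not change the optimum. Using edges of length zero, make $T$ a rooted tree with $O(n)$ nodes, in which every nonleaf has two sons and every site and demand point has a leaf of its own. Let $B(u)$ be the set of descendants of $u$, including $u$, and let $h(u)$ be the distance from $u$ to the root.

At each node $u$, order the sites by distance from $u$, breaking ties by one fixed numbering. Throughout, $K$ denotes a set of $k$ sites and $L$ a set of $k-1$ sites. The cost of a set $Z$ of sites is $v(Z)$. Let $f(u,K)$ be the last member of $K$ in the order at $u$. By the triangle inequality,

$$\text{if $u$ lies on the path from $f(u,K)$ to $w$, then } f(w,K)=f(u,K).\tag{2}$$

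Call $(u,K)$ *inner* if $f(u,K)\in B(u)$, and *outer* otherwise. By (2), the nodes that are inner for $K$ form a path from the root down to a node $s(K)$, and $f(\cdot,K)$ is constant on this path. If $(u,K)$ is outer, then $f(\cdot,K)$ is constant on $B(u)$.

*The recursion.* At a leaf $u$, put $F(u,K)=\infty$ if $u$ has a demand that $K$ fails to meet, and $F(u,K)=0$ otherwise. At a node with sons $c,c'$, put

$$F(u,K)=H(c,K)+H(c',K).$$

For a node $u$ with father $p$, put

$$\begin{aligned}
E(u,L)&=\min\{v_y+F(u,L+y)\mid y\text{ a site in }B(u)\setminus L,\ f(p,L+y)=y\},\\
C(u,L)&=\min_{L'}\{v(L'\setminus L)+E(u,L')\},\\
H(u,K)&=\begin{cases}F(u,K)&\text{if $(u,K)$ is inner,}\\ \min\{F(u,K),\ C(u,K-f(u,K))\}&\text{if $(u,K)$ is outer.}\end{cases}
\end{aligned}$$

We claim that the optimum of (1) is

$$\min_K\{v(K)+F(\text{root},K)\}.\tag{3}$$

By induction, each finite value of $F,E,C$ or $H$ is at least the cost of some set of sites which, together with the second argument, meets all demands in $B(u)$. This uses only $v\ge0$. Hence (3) is at least the optimum.

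For the converse, let $Z$ be an optimal set, and let $K_u$ consist of its first $k$ members in the order at $u$. We show by induction that

$$F(u,K_u)\le v\big((Z\cap B(u))\setminus K_u\big).$$

At a leaf this holds because demands are at most $k$. At any other node it suffices to prove, for each son $c$, that

$$H(c,K_u)\le v\big((Z\cap B(c))\setminus K_u\big).\tag{4}$$

If $K_c=K_u$, this follows from $H\le F$. Otherwise, each member of $K_c\setminus K_u$ overtakes each member of $K_u\setminus K_c$ as we pass from $u$ to $c$. In that passage, distances to sites of $B(c)$ fall by $d(u,c)$ and distances to all other sites rise by $d(u,c)$. Hence $K_c\setminus K_u$ lies in $B(c)$, while $K_u\setminus K_c$ is disjoint from $B(c)$.

Moreover $f(c,K_u)\in K_u\setminus K_c$ and $f(u,K_c)\in K_c\setminus K_u$. Thus $(c,K_u)$ is outer, and the choice $L'=K_c-f(u,K_c)$ gives

$$H(c,K_u)\le v(K_c\setminus K_u)+F(c,K_c)\le v(K_c\setminus K_u)+v\big((Z\cap B(c))\setminus K_c\big).$$

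The last expression equals the right side of (4). This proves the claim.

*Outer states.* For each $L$ we define functions of a real variable $\tau$. At a demand leaf $u=x_i$, put $F_L(u,\tau)=0$ if

$$|L\cap T_i|+[\tau+h(u)\le r_i]\ge a_i,$$

and $F_L(u,\tau)=\infty$ otherwise. At other leaves put $F_L=0$. Continue by

$$F_L(u,\tau)=H_L(c,\tau)+H_L(c',\tau),\qquad H_L(u,\tau)=\min\{F_L(u,\tau),C(u,L)\}.\tag{5}$$

Suppose that $(u,K)$ is outer, with $y=f(u,K)$ and $L=K-y$. The number $\tau=d(w,y)-h(w)$ is the same for all $w\in B(u)$. By induction,

$$F(u,K)=F_L(u,\tau),\qquad H(u,K)=H_L(u,\tau).$$

The thresholds $r_i-h(x_i)$, $x_i\in B(u)$, cut the line into $O(|B(u)|)$ intervals, which we call the *cells* of $u$. Both $F_L(u,\cdot)$ and $H_L(u,\cdot)$ are constant on each cell.

*Inner states.* Put $U_L(u,y)=v_y+F(u,L+y)$ if $y\in B(u)\setminus L$ and $f(u,L+y)=y$. Put $U_L(u,y)=\infty$ for all other sites. Let $u$ have sons $c,c'$, in either order, and let $y\in B(c)$. By (2),

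$$U_L(u,y)=U_L(c,y)+H_L\big(c',\,h(y)-2h(u)\big),\tag{6}$$

unless $y\notin L$ and $f(u,L+y)=y\ne f(c,L+y)$. In that case call $K=L+y$ *exceptional at $u$*. The right side of (6) is then infinite. Both sons are outer for $K$, so the correct value $v_y+H(c,K)+H(c',K)$ is obtained from two outer values. Also $u=s(K)$, so each $K$ is exceptional at most once.

The terms defining $E(u,L)$ are of two kinds. Those with $f(u,L+y)=y$ have minimum $\min_yU_L(u,y)$. Each remaining term comes from a set exceptional at the father of $u$, and needs one outer value of $F$ at $u$.

Given $E(u,\cdot)$, all the values $C(u,\cdot)$ are found in $O(n^{k-1})$ steps from

$$C(u,L)=\min_{M\subseteq L}\ \min_{L'\supseteq M}\{v(L'\setminus M)+E(u,L')\},$$

by tabulating the inner minimum for every $M$. Finally, (3) equals $\min_L\{v(L)+\min_yU_L(\text{root},y)\}$.

*Evaluation.* We use arrays that support two operations on a range of consecutive entries: report the minimum, or replace each entry $x$ by $\min\{\alpha,x+\beta\}$. These maps are closed under composition and commute with minima. A balanced binary tree over the array, holding a minimum and a pending map at each node, therefore performs either operation with $O(\log n)$ sums and minima. Their sequence depends only on the ranges. Reading an entry and overwriting an infinite entry are special cases.

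We merge smaller subtrees into larger ones, in the spirit of [12]. At each nonleaf, declare a son with the most descendants *heavy*. The edges to heavy sons divide the tree into paths, whose top nodes $w$ satisfy $\sum_w|B(w)|=O(n\log n)$. For each path and each $L$, keep two arrays. The first is indexed by the cells of $w$, and the second by the sites of $B(w)$ in order of $h$. After a node $u$ of the path has been processed, they hold $H_L(u,\cdot)$ and $U_L(u,\cdot)$.

Process the nodes from the leaves upward. At a leaf, initialize the arrays of its path with $F_L$ and $U_L$, and go to step (c). At a node $u$ with heavy son $c$ and other son $c'$, perform all three steps, completing each for all $L$ before starting the next.

(a) Read the arrays of $c'$, the values $H_L(c,h(y)-2h(u))$ for the sites $y\in B(c')$, and the outer values needed for the sets exceptional at $u$.

(b) For each cell of $c'$, add the value of $H_L(c',\cdot)$ on that cell to the corresponding range of each array, as (5) and (6) prescribe. Entries of sites outside $B(c)$ remain infinite. Then write the entries for the sites of $B(c')$ and for the exceptional sets. The arrays now hold $F_L(u,\cdot)$ and $U_L(u,\cdot)$.

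(c) Unless $u$ is the root, compute all $E(u,L)$ and all $C(u,L)$. Then apply $x\mapsto\min\{C(u,L),x\}$ to the whole first array.

For each $L$ this takes $O(n\log n)$ array operations in total. The exceptional sets account for $O(n^k)$ more. Ranges are located by binary search. For $k\ge2$ the nodes $s(K)$ are also found by binary search, using tables of distances and ancestors prepared in $O(n^2)$ time. For $k=1$, $s(K)$ is the leaf of the single site. The total time is $O(n^k\log^2n)$, and the algorithm is pure. ∎

A pure algorithm yields a linear program by the method of Martin, Rardin and Campbell [9].

**COROLLARY 2.** *For fixed $k\ge1$, every feasible instance with $a\le ke$ has $\operatorname{xc}(\Pi)=O(n^k\log^2n)$.*

*Proof.* View a pure algorithm as a circuit with $g$ binary gates, and simplify away the constant $\infty$. Give each wire a nonnegative variable. Define the *load* of a gate or input as the sum of the variables on the wires that use its value, plus 1 if it is the output. Impose these conditions:

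* at a minimum gate, the two argument variables add up to the load;
* at a sum gate, each argument variable equals the load;
* $z_j$ is at least the load of the input $v_j$.

Let $\Pi'$ be the projection of this system on $z$, and fix $v\ge0$. At each gate, the load times the value is at most the sum of the two argument values weighted by their variables. Adding these inequalities shows that the output is at most $vz$ for every $z\in\Pi'$. Equality is attained by sending the load of each minimum gate to a smaller argument.

So $\Pi'$ and $\Pi+\mathbb R_+^{\Sigma}$ have the same minimum for every $v\ge0$. Both are polyhedra closed under increasing coordinates, and hence they coincide. Increasing a coordinate of a feasible vector to any integer value within its capacity preserves feasibility. By convexity, $\Pi=\{z\in\Pi'\mid z\le b\}$. This description has $O(g+n)$ inequalities, and Theorem 3 gives $g=O(n^k\log^2n)$. ∎

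This proof applies to any pure algorithm. With Theorem 1 it shows, without any hypothesis, that for fixed $k\ge2$ a pure algorithm needs $n^{k-o(1)}$ operations on some $k$-uniform instances, even if it is designed for that one tree and those demands.

Two questions remain. The two costs in Theorem 2 grow with $n$, and we have not determined the exponent when the costs are integers bounded by a constant. Also, Theorem 3 uses the tree metric, and we do not know whether its bound holds for all totally balanced matrices.
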